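# More feedback? Less regret! A 4/3-norm law for contextual combinatorial bandits with structured rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a bandit arm is often a sum of components that are measured separately, each governed by its own block of features. Perera et al. exploited this structure for database index tuning. With $n$ components, $d$ features and total noise level $R$, their regret bound has leading term $\tilde O(Rd\sqrt{T/n})$. Whether this is the best possible use of the extra feedback was left open.

We determine the minimax regret in their setting, up to logarithmic factors and for long horizons. The result covers adaptive contexts, any number $k$ of arms, and arbitrary block dimensions $d_f$ and noise levels $\sigma_f$. For polynomially many arms, the regret is $\sqrt T$ times the $\ell_{4/3}$ norm of the vector $(\sigma_f d_f^{1/2}\min\{k,d_f\}^{1/4})_f$. For equal blocks this is $R\sqrt{dT}\min\{k/n,\,d/n^2\}^{1/4}$, which improves the earlier bound by a factor of at least $d^{1/4}$. Our learner handles monotone Lipschitz rewards using only an approximation oracle.

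## 1 Introduction

A database index affects both query execution time and index creation time, and the two effects are observed separately. Perera et al. [1] built this observation into the C²UCB bandit [2]. Their *focused update* regresses each reward component on its own features. When the noise is split evenly among $n$ components, it reduces the leading regret term by a factor of $\sqrt n$.

That analysis is linear in the dimension however few arms there are. For a single arm per round and a single component, Jin [3] recently showed that this is unnecessary, even when contexts react to the past. Neither result says how the difficulties of several components combine. Summing the components discards feedback. Solving a separate bandit for each is impossible, since one choice of arms must serve them all.

Our contributions are as follows.

- We prove a high-probability $\alpha$-regret bound for structured rewards in which the components combine through an $\ell_{4/3}$ norm (Theorem 1). Each round takes one convex program and polynomially many oracle calls.
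- We prove a lower bound that matches up to logarithmic factors, for every profile of dimensions and noise levels and every number of arms (Theorem 2).
- We deduce the value of structure. With polynomially many arms, splitting a score into $n\le d/k$ equal components reduces the minimax regret by a factor of $n^{1/4}$. Only beyond $n=d/k$ does the regret decay as $n^{-1/2}$.

## 2 Problem Formulation

We follow [1, 2]. A prime denotes transposition, $[k]=\{1,\dots,k\}$, and $\|x\|_M^2=x'Mx$. Vectors in $\mathbb R^d$ are split into blocks $f\in[n]$ of dimensions $d_f$, and a subscript $f$ selects a block. The unknown parameter satisfies $\|\theta^\star\|\le S$. The horizon is $T\ge2$. At round $t$, the learner:

1. Observes contexts $x_t(i)$ of norm at most 1 for $k\ge2$ arms, and a nonempty family $\mathcal S_t$ of *super arms* $s\subseteq[k]$ with $|s|\le\ell$. These may depend on $\theta^\star$, the whole past, and the environment's own randomness.
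2. Plays $s_t\in\mathcal S_t$.
3. Observes $x_{t,f}(i)'\theta^\star_f$ plus noise, for every $i\in s_t$ and $f\in[n]$. Given everything up to and including $s_t$, the noises are independent and centred, and those in block $f$ are $\sigma_f$-subgaussian.

The quantities $S$, $T$ and $\sigma_f>0$ are known. The expected scores are $r^\star_t(i)=x_t(i)'\theta^\star$. The reward $g_t(s,r)$ is a known function, non-decreasing in $r\in\mathbb R^k$, with
$$|g_t(s,r)-g_t(s,\tilde r)|\le C\|r-\tilde r\|_s,\qquad \|r\|_s^2=\sum_{i\in s}r(i)^2 .$$

**Definition 1.** An *$\alpha$-approximation oracle* maps $r$ to $\mathcal A(r)\in\mathcal S_t$ with $g_t(\mathcal A(r),r)\ge\alpha\max_{s\in\mathcal S_t}g_t(s,r)$. The *$\alpha$-regret* in round $t$ is
$$Reg_t^\alpha=\alpha\max_{s\in\mathcal S_t}g_t(s,r_t^\star)-g_t(s_t,r_t^\star).$$

**Definition 2.** Let $k_f=\min\{k,d_f\}$ and $h_f=\sigma_fd_f^{1/2}k_f^{1/4}$. The *complexity* of the reward structure is
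$$H=\min_{J\subseteq[n]}\Big\{\sum_{f\in J}\sigma_fd_f+(\log k)^{1/4}\Big(\sum_{f\notin J}h_f^{4/3}\Big)^{3/4}\Big\}.\tag{1}$$

Since $x^{3/4}$ is an infimum of affine functions, some minimising $J$ is a threshold set for $\sigma_fd_f/h_f^{4/3}$. It can therefore be found by sorting.

For a confidence level $\delta\in(0,1)$, put
$$\Lambda=\log(1+T\ell S^2/\sigma_{\min}^2)+2\log(8dT/\delta),\qquad L=\log(8kT/\delta),\qquad p=\lceil\log_2T\rceil .$$
Then $p+1\le\Lambda$ and $1\le L\le\Lambda\log k$. The notation $\tilde O$ hides powers of $\Lambda$, which does not involve $k$.

## 3 Contextual Combinatorial Bandits

We first recall the bound to be improved and two tools from its analysis.

**Focused updates.** For $\sigma_f=R/\sqrt n$, the argument of [1, Section 5] gives
$$\sum_tReg_t^\alpha=\tilde O\Big(C\big(Rd/\sqrt n+S\sqrt{\ell d}\big)\sqrt T\Big).\tag{2}$$
The final display in that section also multiplies the term in $S$ by $R/\sqrt n$. We quote the form that follows from its confidence radius.

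Let $Z_{t,f}(s)$ have rows $x_{t,f}(i)'/\sigma_f$ for $i\in s$. Let $Z_t(s)$ be the block-diagonal matrix with these blocks, and write $Z_t=Z_t(s_t)$. Dividing each observation by its $\sigma_f$ gives $Y_t=Z_t\theta^\star+\varepsilon_t$, where conditionally $\mathbb E\,e^{z'\varepsilon_t}\le e^{\|z\|^2/2}$. The focused ridge regression is
$$V_t=S^{-2}I+\sum_{\tau\le t}Z_\tau'Z_\tau,\qquad\hat\theta_t=V_t^{-1}\sum_{\tau\le t}Z_\tau'Y_\tau .$$
The matrix $V_t$ is block diagonal, and $\log(\det V_{T,f}/\det V_{0,f})\le d_f\Lambda$.

**Leverages.** Define
$$\lambda_{t,f}(s)=\operatorname{tr}\big(V_{t-1,f}^{-1}Z_{t,f}(s)'Z_{t,f}(s)\big),\qquad\lambda_t(s)=\sum_f\lambda_{t,f}(s).$$
As in [1, 4], we use $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, together with $\min\{1,x\}\le2\log(1+x)$. Telescoping gives
$$\sum_t\min\{1,\lambda_{t,f}(s_t)\}\le2d_f\Lambda,\qquad\sum_t\min\{1,\lambda_t(s_t)\}\le2d\Lambda.\tag{3}$$

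**Confidence ellipsoids.** Applied to block $f$, Theorem 2 of [5] states that with probability at least $1-\delta_0$, for all $t$,
$$\|\hat\theta_{t,f}-\theta_f^\star\|_{V_{t,f}}\le1+\sqrt{\log(\det V_{t,f}/\det V_{0,f})+2\log(1/\delta_0)} .$$
Take $\delta_0=\delta/(4n)$. With probability at least $1-\delta/4$, the point $\theta=\theta^\star$ then satisfies
$$\|\hat\theta_{t,f}-\theta_f\|_{V_{t,f}}\le3\sqrt{d_f\Lambda}\quad\text{for all }f\tag{4}$$
at every $t\le T$.

## 4 MAB for Structured Rewards

The factor $\sqrt{d_f}$ in (4) allows for contexts that are aligned with past noise. A context cannot be aligned with future noise. Our learner therefore uses later observations to re-estimate the score of every arm it has seen, whether played or not. Each block has its own step size, and the blocks are tested jointly, so that their noise adds in quadrature.

**Step sizes.** Fix a minimiser $J$ in (1). Set $\gamma_f=1$ for $f\in J$. For $f\notin J$, set
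$$\gamma_f=\sqrt{k_f/y_f},\qquad y_f=L\max\Big\{\frac{h_f^{4/3}}{\sum_{j\notin J}h_j^{4/3}},\ \frac{k_f}{d}\Big\}.$$
The remaining parameters are
$$\eta_f=\Lambda\sigma_f\sqrt{\frac{d_f}{\gamma_fk_fT}},\qquad\omega_f=\frac{\sigma_f^2}{\eta_f\gamma_f},\qquad W=\sum_f\sigma_f\sqrt{\frac{k_fd_f}{\gamma_f}},\qquad B=36d\Lambda+L,$$
$$D=\sum_f\eta_fk_f=\frac{\Lambda W}{\sqrt T},\qquad E^2=24\Lambda^3\sum_f\omega_fd_f=24\Lambda^2W\sqrt T .$$

For $f\notin J$, the summand of $W$ equals $h_fy_f^{1/4}$, and $\sigma_f^2\gamma_fd_f=h_f^2y_f^{-1/2}$. Hölder's inequality with $\sum_{f\notin J} y_f\le2L$ gives the first bound below. The first entry of the maximum defining $y_f$ gives the second.
$$W\le(2\Lambda)^{1/4}H,\qquad\Big(L\sum_{f\notin J}\sigma_f^2\gamma_fd_f\Big)^{1/2}\le\Lambda^{1/4}H.\tag{5}$$
These will be the costs of exploration and of test noise, respectively. Balancing them produces the exponent $4/3$.

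**Light super arms.** Call $s$ *light* at round $t$ if $\lambda_t(s)\le1/B$, and *heavy* otherwise. Let $A_t(s)=Z_t(s)'Z_t(s)$ for light $s$, and $A_t(s)=0$ for heavy $s$. Let $K_t$ be block diagonal with blocks $\gamma_fV_{t-1,f}^{-1}$. Since $L\gamma_f\le\max\{L,\sqrt{dL}\}\le B$,
$$A_t(s)\preceq K_t^{-1}/L,\qquad K_{t+1}\preceq K_t.\tag{6}$$
For a distribution $q$ on $\mathcal S_t$, put $Q(q)=\mathbb E_{s\sim q}A_t(s)$ and $G(q)=Q(q)+K_t^{-1}/T$.

**Exploration boosts.** The learner holds an estimate $\theta_{t-1}$, initially $\theta_0=0$, and predicts $\bar r_t(i)=x_t(i)'\theta_{t-1}$. Let $\mathring x_t(i)$ be $x_t(i)$ with the blocks in $J$ set to zero. Define
$$w_t(i)=\|\mathring x_t(i)\|_{K_t},\qquad c_{t,f}(i)=6\sqrt{d_f\Lambda}\,\|x_{t,f}(i)\|_{V_{t-1,f}^{-1}},\qquad c_t=\sum_fc_{t,f},$$
$$b_t=8\Lambda\sqrt L\,w_t+\sum_{f\in J}c_{t,f},\qquad\phi_q(i)^2=\sum_f\frac{\eta_f}{\sigma_f^2}\|x_{t,f}(i)\|^2_{G_f(q)^{-1}} .$$
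The boost at scale $\xi\ge0$ is the coordinatewise minimum
$$\beta_q^\xi=\min\{2S,\ c_t,\ b_t+\xi\phi_q\}.$$

Let $\psi_t(s)=\|\min\{2S,b_t\}\|_s$ for light $s$, and $\psi_t(s)=\|\min\{2S,c_t\}\|_s$ for heavy $s$. With $M_0=2S\sqrt\ell$, put
$$v_t(s)=\frac{g_t(s,\bar r_t)}{C}+\psi_t(s),\qquad\pi_q(s)=\sum_f\eta_f\operatorname{tr}\big(G_f(q)^{-1}A_{t,f}(s)\big),\qquad\bar\pi_q=\min\{\pi_q,M_0\}.$$
For light $s$ we have $\xi\|\phi_q\|_s=\xi\sqrt{\pi_q(s)}\le\pi_q(s)+\xi^2/4$. Also $\|\beta_q^\xi\|_s\le M_0$, and $Q_f(q)$ has rank at most $k_f$. Hence, for every $s$,
$$\|\beta_q^\xi\|_s\le\psi_t(s)+\bar\pi_q(s)+\xi^2/4,\qquad\mathbb E_q\pi_q\le D.\tag{7}$$

**Super-arm selection.** The following Frank–Wolfe procedure adapts log-determinant exploration [6] to an approximation oracle. Let $\Xi=\{2^{-j}E:0\le j\le p\}$ and $\mu=1/(2T^2)$.

> **Algorithm 1: Selection in round $t$**
>
> 1. Set the anchor $s^\circ=\mathcal A(\bar r_t)$, and let $q$ be the point mass at $s^\circ$.
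> 2. Compute $s^\xi=\mathcal A(\bar r_t+\beta_q^\xi)$ for each $\xi\in\Xi$. If all of them satisfy $v_t(s^\xi)+\bar\pi_q(s^\xi)\le v_t(s^\circ)+3D$, return $q$.
> 3. Take a violating $s$. If $v_t(s)>v_t(s^\circ)+D$, make $s$ the anchor and reset $q$ to its point mass. Otherwise multiply $q$ by $1-\mu$ and add mass $\mu$ at $s$. Go to step 2.

**Bandit learning algorithm.** The learner maintains nested convex sets, starting from $\mathcal C_0=\{\theta:\|\theta\|\le S\}$. Step 3 below is a preconditioned form of W-decorrelation [7], started afresh for each context.

> **Algorithm 2: Round $t$**
>
> 1. Obtain $q_t$ from Algorithm 1 and play $s_t\sim q_t$. Write $Q_t=Q(q_t)$ and $G_t=G(q_t)$.
> 2. Set $\zeta_t=Q_t\theta_{t-1}+\mathbf 1\{s_t\text{ light}\}\,Z_t'(Y_t-Z_t\theta_{t-1})$.
> 3. For each $i$, open a test $(t,i)$ with $\rho_{t-1}=\mathring x_t(i)$ and $m_{t-1}=0$. Update every test $(\tau,i)$ with $\tau\le t$ by
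> $$m_t=m_{t-1}+\rho_{t-1}'K_t\zeta_t,\qquad\rho_t=(I-Q_tK_t)\rho_{t-1}.$$
> 4. Let $\mathcal C_t$ consist of those $\theta\in\mathcal C_{t-1}$ that satisfy (4) and, for every test,
> $$|m_t-(\mathring x_\tau(i)-\rho_t)'\theta|\le4\sqrt L\,w_\tau(i).\tag{8}$$
> 5. Let $\theta_t$ minimise $\sum_f\omega_f\big(S^{-2}\|\theta_f\|^2+\sum_{\tau\le t}\|Y_{\tau,f}-Z_{\tau,f}\theta_f\|^2\big)$ over $\mathcal C_t$. If $\mathcal C_t$ is empty, set $\theta_t=0$.

Step 5 is a convex quadratically constrained program with $O(kT^2+nT)$ constraints. We treat it as solved exactly.

## 5 Minimax Regret with Structured Rewards

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\sum_{t=1}^TReg_t^\alpha\le c_0\,C\Big(\Lambda^{9/4}H\sqrt T+\Lambda^2\min\{d,\sqrt T\}\sum_f\sigma_fd_f+\Lambda Sd\sqrt\ell\Big),$$
*where $c_0$ is universal. For $\delta=1/T$, the same bound holds in expectation.*

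**Theorem 2.** *There are universal $c_1,c_2>0$ with the following property. Fix any $(d_f,\sigma_f)_{f\le n}$, any $k\ge2$, and $T\ge c_1d^2\max\{1,\sigma_{\max}^2/S^2\}$. For every learner there is an instance, with singleton super arms and $g_t(\{i\},r)=Cr(i)$, such that*
$$\mathbb E\sum_{t=1}^TReg_t^1\ge\frac{c_2\,CH\sqrt T}{\log^{9/4}(2d)} .$$

By Cauchy–Schwarz, $\sum_f\sigma_fd_f=O(\sqrt d\,H)$. Also $\sigma_{\max}=O(H)$. So for
$$T\ge c_1d^2\max\{d,\ \sigma_{\max}^2/S^2,\ \ell S^2/\sigma_{\max}^2\},$$
the minimax regret with an exact oracle is $\tilde\Theta(CH\sqrt T)$.

**Example 1.** Let $d_f=d/n$ and $\sigma_f=R/\sqrt n$. The objective in (1) is concave in $|J|$, so
$$H=\frac R{\sqrt n}\min\Big\{d,\ \sqrt d\,\big(\min\{nk,d\}\log k\big)^{1/4}\Big\}.$$
Thus the first term of (2) is optimal only when $\log k$ is of order $d$ or more, up to logarithms. For polynomial $k$ and $R=C=1$, the leading terms compare as follows.

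| Method | Coefficient of $\sqrt T$ | At $n=k=\sqrt d$ |
|---|---|---|
| C²UCB on summed scores [2] | $d$ | $d$ |
| Focused updates [1] | $d/\sqrt n$ | $d^{3/4}$ |
| Jin [3] on summed scores ($\ell=1$ only) | $\sqrt d\min\{k,d\}^{1/4}$ | $d^{5/8}$ |
| Theorems 1 and 2 | $\sqrt d\min\{k/n,\ d/n^2\}^{1/4}$ | $d^{1/2}$ |

We now prove Theorem 1. Lemmas 1–3 are proved in Appendix A, and Theorem 2 in Appendix B.

**Lemma 1.** *With probability at least $1-\delta/2$, we have $\theta^\star\in\mathcal C_T$.*

For $0\le j\le p$, let *grid $j$* consist of $T$ and the multiples of $2^j$ in $[0,T)$. Write $a^+$ for the successor of $a$ in a grid, and $|u|_a^2=\sum_f\omega_f\|u_f\|^2_{V_{a,f}}$. The learner never uses $\theta_T$, so in the analysis we redefine $\theta_T=\theta^\star$.

**Lemma 2.** *Outside an event of probability $\delta/4$, if $\theta^\star\in\mathcal C_T$ then every grid satisfies*
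$$\sum_{a<T}|\theta_a-\theta_{a^+}|_a^2\le8\Lambda\sum_f\omega_fd_f .$$

**Lemma 3.** *Algorithm 1 terminates. Its output and final anchor satisfy*
$$v_t(s^\circ)-M_0\le v_t(s)\le v_t(s^\circ)+D\ \text{ on the support of }q_t,\qquad\mathbb E_{q_t}v_t\ge v_t(s^\circ)-D\log(1+T).$$
*It makes $O\big(T^2\log^2T\,(1+(\Omega/C+M_0)/D)\big)$ oracle calls, where $\Omega=\max_sg_t(s,\bar r_t)-\min_sg_t(s,\bar r_t)$.*

Since $D\ge\sigma_{\max}d^{-1/4}T^{-1/2}$, the number of calls is polynomial in $T$, $d$, $\ell$, $S/\sigma_{\max}$ and $\Omega/(C\sigma_{\max})$.

The next lemma is the main step. It converts tests made in hindsight into a bound on the errors made at the time of play.

**Lemma 4.** *On the events of Lemmas 1 and 2, there are $\xi_t\ge0$ with $\sum_t\xi_t^2\le E^2$ such that $|\bar r_t(i)-r_t^\star(i)|\le\beta_{q_t}^{\xi_t}(i)$ for all $t$ and $i$.*

*Proof.* Fix $a<T$, and let $u$ be the difference of two points of $\mathcal C_a$. Define backwards
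$$u_{a+1}=u,\qquad u_t=(I-K_tQ_t)u_{t+1}.$$
For the test $(t,i)$ with $t\le a$, we have $\rho_a'u=\mathring x_t(i)'u_t$. Put $N_t(z)^2=\sum_f(\sigma_f^2/\eta_f)\|z_f\|^2_{G_{t,f}}$. Applying (8) to both points, and then Cauchy–Schwarz, gives
$$|\mathring x_t(i)'u|\le8\sqrt L\,w_t(i)+\phi_{q_t}(i)N_t(u_t).\tag{9}$$
For $t=a+1$, this holds by Cauchy–Schwarz alone.

By (6), the matrix $M=K_t^{1/2}Q_tK_t^{1/2}$ lies between $0$ and $I$. Hence $(I-M)^2(I+M)\preceq I$, and so
$$\|u_t\|^2_{K_t^{-1}}+\|u_t\|^2_{Q_t}\le\|u_{t+1}\|^2_{K_t^{-1}}\le\|u_{t+1}\|^2_{K_{t+1}^{-1}} .$$
It follows that each of
$$\sum_{t\le a}\|u_t\|_{Q_t}^2,\qquad\|u\|^2_{Q_{a+1}},\qquad\frac1T\sum_{t\le a+1}\|u_t\|^2_{K_t^{-1}}$$
is at most $\|u\|^2_{K_{a+1}^{-1}}$. All the matrices are block diagonal, so the same holds within each block. Weighting block $f$ by $\sigma_f^2/\eta_f$ yields
$$\sum_{t\le a+1}N_t(u_t)^2\le3|u|_a^2.\tag{10}$$

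Now fix $t$. Let $a_j$ be the least point of grid $j$ that is at least $t-1$, and let $a_{p+1}=T$. Each $a_{j+1}$ is either $a_j$ or its successor in grid $j$. Moreover,
$$\theta_{t-1}-\theta^\star=\sum_{j=0}^pu^{(j)},\qquad u^{(j)}=\theta_{a_j}-\theta_{a_{j+1}} .$$
By nesting, each nonzero term is a difference of two points of $\mathcal C_{a_j}$, and $t\le a_j+1$. Set $\xi_t=\sum_jN_t(u_t^{(j)})$, where zero terms contribute zero. Summing (9) over $j$ gives
$$|\mathring x_t(i)'(\theta_{t-1}-\theta^\star)|\le8\Lambda\sqrt L\,w_t(i)+\xi_t\phi_{q_t}(i).$$
By (4), block $f$ contributes at most $c_{t,f}(i)$ to the score error. The total error is also at most $2S$. These facts give all three bounds in the definition of $\beta_{q_t}^{\xi_t}$.

Finally, apply Cauchy–Schwarz over $j$, then (10) to each consecutive pair of each grid, and then Lemma 2:
$$\sum_t\xi_t^2\le(p+1)^2\cdot3\cdot8\Lambda\sum_f\omega_fd_f\le E^2.\qquad\square$$

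*Proof of Theorem 1.* Work on the events of Lemmas 1 and 2. In round $t$, let $\xi$ be the least element of $\Xi$ with $\xi\ge\xi_t$, so that $\xi^2\le4\xi_t^2+E^2/T^2$. Lemma 4, monotonicity, the oracle guarantee, (7) and the stopping rule give
$$\alpha\max_sg_t(s,r_t^\star)\le g_t(s^\xi,\bar r_t+\beta^\xi_{q_t})\le C\big(v_t(s^\circ)+3D+\xi^2/4\big).$$
Lemma 4 and (7) also give
$$g_t(s_t,r_t^\star)\ge C\big(v_t(s_t)-2\psi_t(s_t)-\bar\pi_{q_t}(s_t)-\xi_t^2/4\big).$$
With $X_t=v_t(s^\circ)+D-v_t(s_t)+\bar\pi_{q_t}(s_t)$, we obtain
$$\frac1C\sum_tReg_t^\alpha\le\sum_tX_t+2TD+2E^2+2\sum_t\psi_t(s_t).\tag{11}$$

By Lemma 3 and (7), $X_t$ always lies in $[0,D+2M_0]$ and has conditional mean at most $D(2+\log(1+T))$. Use $e^x\le1+2x$ on $[0,1]$, and apply Markov's inequality to $\exp(\sum_tX_t/(D+2M_0))$. With probability at least $1-\delta/4$,
$$\sum_tX_t\le2TD(2+\log(1+T))+(D+2M_0)\log(4/\delta).$$
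By (5), the first three terms of (11) therefore total $O(\Lambda^{9/4}H\sqrt T+\Lambda M_0)$. We split the last term into three kinds of round.

*Light rounds.* Here
$$\psi_t(s_t)\le8\Lambda\Big(L\sum_{f\notin J}\sigma_f^2\gamma_f\lambda_{t,f}(s_t)\Big)^{1/2}+6\sum_{f\in J}\sigma_f\sqrt{d_f\Lambda\lambda_{t,f}(s_t)} .$$
Cauchy–Schwarz, (3) and (5) bound the sum over these rounds by $O(\Lambda^{7/4}H\sqrt T)$.

*Heavy rounds with $\lambda_t(s_t)\le1$.* By (3), their number $N$ is at most $\min\{T,2Bd\Lambda\}$. Each has $\psi_t(s_t)\le6\sum_f\sigma_f\sqrt{d_f\Lambda\lambda_{t,f}(s_t)}$, so together they contribute $O(\Lambda\sqrt N\sum_f\sigma_fd_f)$.

- If $\log k\le d$, then $B\le37d\Lambda$, which gives the second term of the theorem.
- If $\log k>d$, then $\sigma_fd_f=h_fd_f^{1/4}$, and Hölder's inequality gives $\sum_f\sigma_fd_f\le H$. The contribution is then $O(\Lambda H\sqrt T)$.

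*Rounds with $\lambda_t(s_t)>1$.* There are at most $2d\Lambda$ of these, and each contributes at most $M_0$.

This proves the high-probability bound. For the expectation, note that the first anchor is $\alpha$-optimal for $\bar r_t$, and that $v_t$ increases from one anchor to the next. Lemma 3 and $0\le\psi_t\le M_0$ give $g_t(s_t,\bar r_t)\ge\alpha\max_sg_t(s,\bar r_t)-2CM_0$. Hence $Reg_t^\alpha\le4CM_0$ always, and for $\delta=1/T$ the failure event costs at most $4CM_0$. $\square$

## 6 Related Work

**Contextual combinatorial bandits.** C²UCB is due to Qin et al. [2], with a correction to its analysis in [4]. For a single component and $\ell_1$-Lipschitz rewards, Takemura et al. [8] obtained $\tilde O(d\sqrt{\ell T}+d\ell)$. Their matching lower bound uses exponentially many arms. Our separate treatment of large leverages follows theirs. Qin and Zhang [9] study semi-bandits with general function classes.

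**Adaptive contexts.** With oblivious contexts and one arm per round, regret of order $\sqrt{dT}$ is attainable up to logarithms in $k$ and $T$ [10]. Jin [3] settled the adaptive case for $n=\ell=1$ up to logarithms. The rate is $k^{1/4}\sqrt{dT}$ for $k\le d$, and $\sqrt{dT}\min\{\sqrt d,(d\log k)^{1/4}\}$ for $k\ge d$.

This is the closest earlier result, and the one-block value of $H$ is Jin's. So is the principle that large score errors can be charged to a least-squares potential. Jin's algorithms enumerate exponentially many repair sequences, where ours uses nested convex constraints. Our lower bound builds on Jin's scheme of Gaussian posteriors, a budget on the trace of the precision, and product menus. We add labels shared across separately observed blocks, which is what yields the $4/3$ norm.

**Decomposed feedback.** Besides [1], separately observed components have been studied for Gaussian processes [11] and for graph-structured objectives over continuous decisions [12]. In the latter, the regret is additive in the components' dimensions, as in the first term of (1).

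**Estimation and exploration.** Our test recursion, and its interpretation as gradient descent in reverse time, come from Deshpande et al. [7]. The log-determinant objective and its Frank–Wolfe solution come from Foster et al. [6]. Lemma 2 uses the method of mixtures as in [5]. The dyadic decomposition in Lemma 4 is the classical Rademacher–Menshov device.

## 7 Discussion and Future Avenues

**Short horizons.** Theorem 1 has more logarithmic factors than (2). We have only shown that its additive terms are dominated once $T$ is of order $d^3$, with the other parameters fixed. For $n=\ell=1$, Jin's bounds are sharper in both respects.

**Oracle cost.** C²UCB makes one oracle call per round, whereas Algorithm 1 makes polynomially many. Our results are theoretical, and we have not evaluated the algorithm on database workloads.

**Approximation and unknown noise.** Our lower bound concerns $\alpha=1$. The optimal dependence on $\alpha<1$, and adaptation to unknown $\sigma_f$, are not addressed here.

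## 8 Conclusions

For long horizons and up to logarithmic factors, the minimax regret of contextual combinatorial bandits with structured rewards is $CH\sqrt T$. With polynomially many arms, the components combine through an $\ell_{4/3}$ norm, and the leading term of the focused-update bound improves by a factor of at least $d^{1/4}$.

## Appendix A: Theoretical Regret Analysis

*Proof of Lemma 1.* Fix a test $(\tau,i)$ and put $w=w_\tau(i)$. If $w=0$, the test is trivially satisfied, so assume $w>0$. By (6),
$$\|\rho_t\|^2_{K_{t+1}}\le\|\rho_t\|^2_{K_t}\le\|\rho_{t-1}\|^2_{K_t}-\|K_t\rho_{t-1}\|^2_{Q_t}.$$
Let $z_t=\mathbf 1\{s_t\text{ light}\}Z_tK_t\rho_{t-1}$. Let $\mathbb E_t$ condition on everything before $s_t$ is drawn. Then $\mathbb E_t\|z_t\|^2=\|K_t\rho_{t-1}\|^2_{Q_t}$. The last display and (6) therefore give
$$\sum_{t\ge\tau}\mathbb E_t\|z_t\|^2\le w^2,\qquad\|z_t\|^2\le w^2/L .$$

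Put $e_t=\theta^\star-\theta_{t-1}$. The process $m_t-(\mathring x_\tau(i)-\rho_t)'\theta^\star$ starts at zero and has increments
$$I_t=\rho_{t-1}'K_t(\zeta_t-Q_t\theta^\star)=z_t'\varepsilon_t+z_t'Z_te_t-\mathbb E_t[z_t'Z_te_t].$$

Suppose $\theta^\star\in\mathcal C_{t-1}$. For light $s_t$, (4) gives $\|Z_te_t\|^2\le36d\Lambda/B\le1$. (At time zero, (4) holds throughout $\mathcal C_0$.) Take $\nu=\pm\sqrt L/w$ and
$$U=\nu^2\|z_t\|^2/2+\nu z_t'Z_te_t .$$
Then $|U|\le\frac32|\nu|\|z_t\|\le\frac32$, so $e^U\le1+U+U^2$. Integrating first over the noise and then over $s_t$ gives
$$\mathbb E_te^{\nu I_t}\le\exp\big(3\nu^2\mathbb E_t\|z_t\|^2\big).$$

Replace $I_t$ by zero whenever $\theta^\star\notin\mathcal C_{t-1}$, which is a predictable modification. Then $\exp(\nu\sum I_t-3\nu^2\sum\mathbb E_t\|z_t\|^2)$ is a nonnegative supermartingale. By Ville's inequality, all partial sums satisfy $|\sum I_t|\le4\sqrt L\,w$, except with probability $2e^{-L}$.

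A union bound over the $kT$ tests costs $\delta/4$, and (4) costs another $\delta/4$. On the remaining event, induction on $t$ shows that $\theta^\star\in\mathcal C_t$ and that no increment was modified. $\square$

*Proof of Lemma 2.* Define
$$F_{t,f}(\vartheta)=S^{-2}\|\vartheta\|^2+\sum_{\tau\le t}\big(\|Y_{\tau,f}-Z_{\tau,f}\vartheta\|^2-\|\varepsilon_{\tau,f}\|^2\big),\qquad F_t(\theta)=\sum_f\omega_fF_{t,f}(\theta_f),$$
$$\Gamma_{a,f}=\max_\vartheta\Big\{F_{a,f}(\vartheta)-F_{a^+,f}(\vartheta)-\tfrac12\|\vartheta-\theta_{a,f}\|^2_{V_{a,f}}\Big\}.$$
For $a<T$, the point $\theta_a$ minimises the quadratic $F_a$ over a convex set containing $\theta_{a^+}$. Thus $|\theta_a-\theta_{a^+}|_a^2\le F_a(\theta_{a^+})-F_a(\theta_a)$, and so
$$\tfrac12|\theta_a-\theta_{a^+}|_a^2\le F_{a^+}(\theta_{a^+})-F_a(\theta_a)+\sum_f\omega_f\Gamma_{a,f}.\tag{12}$$

For fixed $\vartheta$, put $z_\tau=Z_{\tau,f}(\vartheta-\theta_f^\star)$. The variable
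$$\exp\Big(\tfrac12\big(F_{a,f}(\vartheta)-F_{a^+,f}(\vartheta)\big)\Big)=\exp\sum_{a<\tau\le a^+}\big(z_\tau'\varepsilon_{\tau,f}-\|z_\tau\|^2/2\big)$$
has mean at most 1 given the first $a$ rounds. So does its average over $\vartheta\sim N(\theta_{a,f},2V_{a,f}^{-1})$. Let $M=V_{a,f}^{-1/2}(V_{a^+,f}-V_{a,f})V_{a,f}^{-1/2}$. Completing the square shows that this average equals
$$e^{\Gamma_{a,f}/2}\det(I+2M)^{-1/2}\ \ge\ e^{\Gamma_{a,f}/2}\,\frac{\det V_{a,f}}{\det V_{a^+,f}} .$$

The product of these averages along a grid has mean at most 1. Apply Markov's inequality at level $\delta/(4n(p+1))$ to each block and each grid. Outside an event of probability $\delta/4$, this gives $\sum_a\Gamma_{a,f}\le2d_f\Lambda+\Lambda\le3d_f\Lambda$ for all of them.

Finally, sum (12) along the grid and use $F_T(\theta^\star)-F_0(0)\le\sum_f\omega_f$. $\square$

*Proof of Lemma 3.* A super arm that is mixed into $q$ violates the stopping rule but does not replace the anchor. Since $\bar\pi_q\le M_0$, this gives the bounds on the support.

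Consider the potential
$$\Phi(q)=\mathbb E_qv_t+\sum_f\eta_f\log\det\big(TK_{t,f}G_f(q)\big).$$
By (6) and $\operatorname{rank}Q_f(q)\le k_f$, its second term lies in $[0,D\log(1+T)]$.

In a mixing step, the matrix $G_f^{-1/2}(A_{t,f}(s)-Q_f)G_f^{-1/2}$ has eigenvalues in $[-1,T]$. Its rank is at most $k_f$, because $A_{t,f}(s)$ and $Q_f$ both have range within the span of the current contexts. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\mu^2T^2=\mu/2$. The potential then increases by at least
$$\mu\big(v_t(s)+\pi_q(s)-\mathbb E_qv_t-\mathbb E_q\pi_q-D/2\big)\ge\mu D/2 .$$
The last inequality uses the violation, the support bound and (7).

While the anchor is unchanged, $\Phi$ starts at $v_t(s^\circ)$ or more and never exceeds $v_t(s^\circ)+D+D\log(1+T)$. Each anchor therefore sees at most $4T^2(1+\log(1+T))$ mixing steps. Throughout, $\mathbb E_qv_t\ge v_t(s^\circ)-D\log(1+T)$.

Each new anchor raises $v_t(s^\circ)$ by more than $D$, while $v_t$ varies by at most $\Omega/C+M_0$. Each pass makes $p+1$ oracle calls, and the stated count follows. $\square$

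## Appendix B: The Lower Bound

Auxiliary symbols in this appendix are local to it. By scaling we take $C=1$. The noise in each block that we use is $N(0,\sigma^2)$ with $\sigma\le\sigma_f$. Unused coordinates are zero, and menus with fewer than $k$ arms are padded with duplicates.

**Hidden labels.** A *cell* $c$ is a $\kappa$-dimensional subspace of one block, with orthonormal basis $e_{c,1},\dots,e_{c,\kappa}$. Take mutually orthogonal cells, divided into groups $\mathcal G_1,\dots,\mathcal G_P$. No group contains two cells from the same block.

An arm is a label $a=(\varsigma_q,j_q)_{q\le P}\in(\{\pm1\}\times[\kappa])^P$. Given numbers $\xi_c,z_c\ge0$, a vector $\theta^\circ$ and a hidden label $a^\star$, set
$$x(a)=\sum_q\sum_{c\in\mathcal G_q}\varsigma_q\xi_ce_{c,j_q},\qquad\theta^\star=\theta^\circ+\sum_q\sum_{c\in\mathcal G_q}\varsigma_q^\star z_ce_{c,j_q^\star},\qquad\Delta_c=\xi_cz_c.\tag{13}$$

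**Lemma 5.** *Suppose that $a^\star$ is uniform and that $N\sum_{c\in\mathcal G_q}\Delta_c^2\le\sigma^2\kappa/4$ for every $q$. Over $N$ rounds with this menu, every learner has expected regret at least*
$$N\Big(\tfrac12\sum_c\Delta_c-2\max_a|x(a)'\theta^\circ|\Big).$$

*Proof.* Fix $q$, and let $U=\sum_{t\le N}\varsigma_{q,t}\varsigma_q^\star\mathbf 1\{j_{q,t}=j_q^\star\}$, where the subscript $t$ refers to the arm played. Consider the reference experiment in which group $q$'s term is removed from $\theta^\star$. There the plays are independent of $(\varsigma_q^\star,j_q^\star)$, so $U$ has mean zero.

The Kullback–Leibler divergence from the reference law of the label and history to the true law is
$$\frac N\kappa\sum_{c\in\mathcal G_q}\frac{\Delta_c^2}{2\sigma^2}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Since $|U|\le N$, the true mean of $U$ is at most $N/2$.

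From group $q$'s term in (13), the learner collects $U\sum_{c\in\mathcal G_q}\Delta_c$, while $a^\star$ collects $N\sum_{c\in\mathcal G_q}\Delta_c$. Sum over $q$. The vector $\theta^\circ$ changes the comparison by at most $2\max_a|x(a)'\theta^\circ|$ per round. $\square$

**Lemma 6.** *Suppose that $m$ blocks have $d_f\ge d_0$ and $\sigma_f\ge\sigma$. Put*
$$\bar d=md_0,\qquad\bar D=m\min\{k,d_0\},\qquad P_0=\min\Big\{\bar D,\ \max\Big\{1,\frac{\log k}{\log(2d_0)}\Big\}\Big\}.$$
*If $T\ge c_1\bar d^2\max\{1,\sigma^2/S^2\}$, then every learner has expected regret $\Omega\big(\sigma\sqrt{\bar dT}(\bar DP_0)^{1/4}\big)$ on some instance.*

*Proof.* Let $A$ be a large universal constant.

*The case $\bar D<A$.* It suffices to prove $\Omega(\sigma\sqrt{d_0T})$. Use one block and $d_0$ phases of length $N=\lfloor T/d_0\rfloor$. Draw the coordinates of $\theta^\star$ independently and uniformly from $\pm\sigma/(2\sqrt N)$, so that $\|\theta^\star\|\le S$. In phase $j$, offer the $j$th coordinate vector and its negative. Lemma 5 with $P=\kappa=1$ gives regret at least $\sigma\sqrt N/4$ per phase, as required.

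*Layout when $\bar D\ge A$.* Start with $P=\lfloor\min\{P_0,\bar D/A\}\rfloor$. Each group will contain $u$ cells, and each block will contain $\nu$ cells.

- If $P\le m$, take $\nu=1$, $u=\lfloor m/P\rfloor$ and $\kappa=\min\{\lfloor k/2\rfloor,\lceil d_0/2\rceil\}$. Keep only $Pu\ge m/2$ of the blocks.
- If $P>m$, take $\nu=\lfloor P/m\rfloor$, $u=1$ and $\kappa=\lfloor d_0/(2\nu)\rfloor$. Reduce $P$ to $\nu m$.

From now on $m$ and $\bar d$ count only the blocks kept, which changes them by a factor of at most 2. With $D_1=Pu\kappa$, both cases give
$$Pu=\nu m,\qquad\nu\kappa\le\lceil d_0/2\rceil,\qquad(2\kappa)^P\le k,$$
$$\bar D/6\le D_1\le\bar d,\qquad P\ge P_0/(4A),\qquad u\kappa\ge A/6 .$$
Set
$$v=\frac{\sigma^2\bar d}{2T},\qquad M=\Big\lceil\frac{\bar d}{\sqrt{D_1P}}\Big\rceil,\qquad N=\lfloor T/M\rfloor,\qquad\tau^2=\frac{v\bar d}{64MD_1}\le\frac v{64}.$$
Draw $\theta^\star\sim N(0,vI_{\bar d})$ once. Run $M$ phases of $N$ rounds each, and use zero contexts in any remaining rounds. Note that $MN\ge T/2$ and $M\le2\bar d/\sqrt{D_1P}$.

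*One phase.* Augment the history with the bases, radii and hidden labels of the completed phases. We maintain the following invariant: given this history, the blocks $\theta_f^\star$ are independent $N(\mu_f,\Sigma_f)$, with
$$\Sigma_f\preceq vI,\qquad\operatorname{tr}\Sigma_f^{-1}\le2d_0/v .$$

By the trace bound, the eigenvectors of $\Sigma_f$ with eigenvalue at least $v/4$ span a space $\mathcal W_f$ of dimension at least $\lceil d_0/2\rceil$. Draw a uniformly random orthonormal $\nu\kappa$-frame in each $\mathcal W_f$ and split it into $\nu$ cells. Let $\Pi_f$ project onto the span of this frame, and let $\Pi_c$ project onto cell $c$.

Independently draw a uniform label $a^\star$ and radii $\rho_c\sim\chi_\kappa$. Given these, draw independent $\theta_f^\circ\sim N(\mu_f,\Sigma_f-\tau^2\Pi_f)$. Use (13) with
$$z_c=\tau\rho_c,\qquad\xi_c=\frac{\min\{1,\sqrt\kappa/\rho_c\}}{\sqrt{Pu}} .$$
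Then $\|x_f(a)\|^2\le1/m$, and so $\|x(a)\|\le1$.

Given the cell subspaces and the label, the vectors $\varsigma_q^\star z_ce_{c,j_q^\star}$ are independent $N(0,\tau^2\Pi_c)$. Hence (13) gives $\theta^\star$ exactly its current posterior law. The environment, which knows the fixed $\theta^\star$, samples the phase variables from their conditional law given $\theta^\star$ and the augmented history. This is an admissible adaptive rule, and it produces the joint law just described.

*The invariant is preserved.* Conditioning on the frames, radii and label leaves independent Gaussian blocks with covariances $\Sigma_f-\tau^2\Pi_f$. The space $\mathcal W_f$ is invariant under both the old and the new covariance, and on it they are at least $v/4$ and $v/8$, respectively. The trace of the precision therefore grows by
$$\tau^2\operatorname{tr}\big(\Sigma_f^{-1}\Pi_f(\Sigma_f-\tau^2\Pi_f)^{-1}\big)\le\frac{32\tau^2\nu\kappa}{v^2}=\frac{d_0}{2Mv}.$$
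Each round's observations keep the blocks independent and Gaussian. They add at most $1/(m\sigma^2)=d_0/(2Tv)$ to the trace. Starting from $d_0/v$, the trace thus never exceeds $2d_0/v$.

*Regret of a phase.* For each group,
$$N\sum_{c\in\mathcal G_q}\Delta_c^2\le\frac{N\tau^2\kappa}P\le\frac{\sigma^2\kappa\,\bar d^2}{128M^2D_1P}\le\frac{\sigma^2\kappa}{128}.$$
Given the past, the frames, the radii and $\theta^\circ$, the label is uniform. So Lemma 5 applies, and it remains to average its two terms.

For $Y=\rho_c^2/\kappa$ we have $\min\{\sqrt Y,1\}\ge Y-Y^2/4$, with $\mathbb EY=1$ and $\mathbb EY^2\le3$. Hence
$$\mathbb E\sum_c\Delta_c\ge\frac{\tau\sqrt{D_1}}4\ge\frac{\sqrt{vP}\,(u\kappa)^{1/4}}{46}.$$

Each cell is uniformly distributed in $\mathcal W_f$, and $\mathbb E\|\mu_f\|^2\le\mathbb E\|\theta_f^\star\|^2=vd_0$. Therefore
$$\mathbb E\|\Pi_c\theta^\circ\|^2\le(2\kappa/d_0)\,vd_0+\kappa v=3\kappa v .$$
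Given the subspaces, the radii and $\theta^\circ$, the bases of different cells are independent and uniform. A uniform unit vector $e\in\mathbb R^\kappa$ satisfies $\mathbb E\exp(e'y)\le\exp(\|y\|^2/(2\kappa))$. Apply the subgaussian maximal inequality over the $2\kappa$ choices in each group, and then Jensen's inequality. This gives
$$\mathbb E\max_a|x(a)'\theta^\circ|\le\sqrt{6vP\log(2\kappa)} .$$

Since $u\kappa\ge\max\{\kappa,A/6\}$, a large enough $A$ makes the expected regret of each phase at least $N\sqrt{vP}(u\kappa)^{1/4}/100$. The total expected regret is then at least
$$\sigma\sqrt{\bar dT}\,(D_1P)^{1/4}/300 .$$

*Bounding the parameter.* The regret is always at most $2T\|\theta^\star\|$. Since $S^2/v\ge2c_1\bar d$, a Chernoff bound gives $\Pr(\|\theta^\star\|>S)\le2^{\bar d/2}e^{-c_1\bar d/2}$. By Cauchy–Schwarz, this event contributes at most
$$\sigma\sqrt{\bar dT}\cdot\sqrt{2\bar d}\;2^{\bar d/4}e^{-c_1\bar d/4}$$
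to the expectation. For a large universal $c_1$, this is less than half of the lower bound above. Hence some fixed $\theta^\star$ with $\|\theta^\star\|\le S$ attains the claimed regret. $\square$

*Proof of Theorem 2.* For a set $F$ of blocks, let $H(F)$ denote (1) restricted to $F$. It is subadditive over disjoint sets.

The blocks with $\sigma_f\le\sigma_{\max}/(2d)$ have total complexity at most $\sigma_{\max}/2$, whereas $H\ge(\log2)^{1/4}\sigma_{\max}$. Discarding them therefore loses only a constant factor.

Divide the remaining blocks into $O(\log^2(2d))$ dyadic classes of the form $\sigma_f\in(\sigma,2\sigma]$, $d_f\in[d_0,2d_0)$. Some class $F$ has $H(F)=\Omega(H/\log^2(2d))$. Taking $J=F$ and $J=\emptyset$ gives, in the notation of Lemma 6,
$$H(F)\le4\sigma\min\big\{\bar d,\ \sqrt{\bar d}\,(\bar D\log k)^{1/4}\big\}.$$

If $P_0\ge\log k/\log(2d_0)$, Lemma 6 matches the second entry up to a factor $O(\log^{1/4}(2d))$. Otherwise $P_0=\bar D$ and $k>2d_0$, so $\bar D=\bar d$ and Lemma 6 matches the first entry. $\square$

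## References

1. R. M. Perera, B. Oetomo, B. I. P. Rubinstein, R. Borovica-Gajic. No DBA? No regret! Multi-armed bandits for index tuning of analytical and HTAP workloads with provable guarantees. arXiv:2108.10130, 2021.
2. L. Qin, S. Chen, X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. SDM, 2014.
3. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
4. B. Oetomo, M. Perera, R. Borovica-Gajic, B. I. P. Rubinstein. A note on bounding regret of the C²UCB contextual combinatorial bandit. arXiv:1902.07500, 2019.
5. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
6. D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020. arXiv:2107.05745.
7. Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018. arXiv:1712.06695.
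8. K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI, 2021. arXiv:2101.07957.
9. H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
10. W. Chu, L. Li, L. Reyzin, R. E. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
11. K. Wang, B. Wilder, S. Suen, B. Dilkina, M. Tambe. Harnessing heterogeneity: Learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003, 2021.
12. C. Cortes, Y. Mansour, M. Mohri. Beyond binary: Continuous state optimization with graph-structured objectives. arXiv:2608.09366, 2026.
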